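# Descending to a Stationary Point of High-Dimensional Robust Phase Retrieval Takes $\Theta(\epsilon^{-3})$ Matrix–Vector Products in the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $\ell_1$ formulation of robust phase retrieval with an arbitrary measurement matrix and arbitrary nonnegative data, without a sharpness assumption. The task is to find an $\epsilon$-stationary point whose objective value is no larger than that of the initial point. We prove that every randomized algorithm that accesses the matrix only through products with it and its transpose needs $\Omega(\epsilon^{-3})$ products in the worst case. The hard instances have size polynomial in $1/\epsilon$. An implementation of the inexact proximal linear algorithm of Zheng, Ma and Xue matches the bound, including its dependence on the three scale parameters of the problem. As a consequence, their $O(\epsilon^{-2})$ bound on main iterations is tight under both of their stopping criteria.

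## 1 Introduction

In robust phase retrieval (RPR), a signal is estimated from squared linear measurements, some of which may be corrupted. Given a matrix $A\in\mathbb R^{m\times n}$ with rows $a_i^\top$ and data $b_i\ge0$, Duchi and Ruan [2] proposed to minimize
$$F(x)=\frac1m\sum_{i=1}^m\big|(a_i^\top x)^2-b_i\big|.\tag{1}$$
The proximal linear algorithm replaces $F$ near $y$ by the strongly convex model
$$F_t(x;y)=\frac1m\sum_{i=1}^m\big|(a_i^\top y)^2-b_i+2(a_i^\top y)\,a_i^\top(x-y)\big|+\frac1{2t}\|x-y\|^2 .$$
The inexact proximal linear algorithm (IPL) of Zheng, Ma and Xue [1] accepts any $x^{k+1}$ that satisfies one of two criteria:
$$F_t(x^{k+1};x^k)-\min_xF_t(x;x^k)\le
\begin{cases}\rho_l\big(F(x^k)-F_t(x^{k+1};x^k)\big)&\text{(LACC)},\\[2pt]
\frac{\rho_h}{2t}\|x^{k+1}-x^k\|^2&\text{(HACC)},\end{cases}$$
where $\rho_l>0$ and $0<\rho_h<1/4$.

Two regimes are analyzed in [1]. If $F$ is sharp and $x^0$ is close to the signal, IPL with (LACC) has total cost $O(1/\epsilon)$. Adaptive step sizes later reduced this to $O(\log(1/\epsilon))$ under statistical assumptions [4]. For general $A$, $b$ and $x^0$, IPL reaches an $\epsilon$-stationary point in $O(\epsilon^{-2})$ main iterations. The benchmark for the total cost in this second regime is the $\tilde O(\epsilon^{-3})$ bound of Drusvyatskiy and Paquette [3].

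That bound holds for general compositions of a Lipschitz convex function with a smooth map. Problem (1) has much more structure: the outer function is separable, the inner map is quadratic, and the only unknown object is a matrix. One might therefore expect a faster method. We show that none exists if the guarantee is to be independent of the dimension.

**Our Contributions.** All results concern the general regime and count products with $A$ and $A^\top$.

(a) Every randomized algorithm needs $\Omega(\epsilon^{-3})$ products in the worst case to find an $\epsilon$-stationary point with $F(x)\le F(x^0)$. The algorithm knows $b$ and may choose its queries arbitrarily. The hard instances have polynomial size.

(b) An implementation of IPL that satisfies both (LACC) and (HACC) attains this bound without a logarithmic factor.

(c) The $O(\epsilon^{-2})$ bound of [1, Theorem 1] is tight for every fixed $\rho_l$ and $\rho_h$.

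The main contribution is (a). Part (b) combines known tools, and (c) follows from (a) and (b).

**Organization.** Section 2 states the results and compares them with earlier work. Section 3 constructs the hard instance. Section 4 contains the proofs, and Section 5 concludes.

## 2 The Complexity of RPR under General Settings

Unmarked norms are Euclidean or spectral. Let $\mathcal P(L,B,D)$ be the set of instances $(A,b,x^0)$, of any size, with $b\ge0$ and
$$\tfrac2m\|A\|^2\le L,\qquad \max\{F(0),F(x^0)\}\le B,\qquad F(x^0)-\inf F\le D.$$
Here $F(0)$ is the mean of the $b_i$. Since $F\ge0$, we may assume $D\le B$. We take $t=1/L$, so that
$$F(x)\le F_t(x;y)\le F(x)+L\|x-y\|^2.\tag{2}$$
As in [1, 3], put $S_t(y)=\arg\min_xF_t(x;y)$ and $\mathcal G_t(y)=(y-S_t(y))/t$.

**Definition 1.** A point $x$ is *$\epsilon$-stationary* if $\|\mathcal G_t(x)\|\le\epsilon$. It is an *$\epsilon$-solution* if, in addition, $F(x)\le F(x^0)$.

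Some condition of the second kind is necessary, because $x=0$ is stationary for every instance. All IPL iterates satisfy this one [1, Lemma 3].

**Definition 2.** A *matrix–vector algorithm* receives $b$, $x^0$ and the parameters $L,B,D,\epsilon$. It adaptively requests exact products $Ax$ or $A^\top w$ and then outputs a point. It may use randomness and arbitrary measurable computations between requests.

### 2.1 The Lower Bound

**Theorem 1.** There are absolute constants $c_0,C_0>0$ with the following property. Let $L>0$, $0<D\le B$ and $0<\epsilon\le c_0\sqrt{LD}$, and put
$$\mathsf Q=\frac{LD}{\epsilon^2}\cdot\frac{\sqrt{LB}}{\epsilon}.$$
There is a distribution on $\mathcal P(L,B,D)$, with $m,n\le C_0\mathsf Q^{22}$, on which every matrix–vector algorithm using at most $c_0\mathsf Q$ products outputs an $\epsilon$-solution with probability at most $1/10$.

**Remark 1.** The theorem also holds under the convention $L=2\|A\|^2/m$ of [1]. It suffices to add a variable $x'$, initially zero, and one measurement contributing $Lx'^2/2$ to $F$. We have not optimized the constants or the exponent $22$.

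### 2.2 A Matching Implementation of IPL

Let $w=Ax^k$. Then $F_t(x^k+z;x^k)=\max\{\mathcal L(z,\mu):|\mu_i|\le|w_i|\ \forall i\}$, where
$$\mathcal L(z,\mu)=\frac L2\|z\|^2+\frac2m\mu^\top Az+\frac1m\sum_{w_i\ne0}\mu_i\Big(w_i-\frac{b_i}{w_i}\Big)+\frac1m\sum_{w_i=0}b_i .$$
The minimizer in $z$ is $z(\mu)=-\frac2{mL}A^\top\mu$, and the dual function is $\varphi(\mu)=\mathcal L(z(\mu),\mu)$.

**Algorithm 1.** Set $\rho=\min\{1/16,\rho_l/2,\rho_h\}$ and $j=\lceil8\sqrt{LB/\rho}/\epsilon\rceil$. For $k=0,1,\dots$:

1. Starting from $\mu=0$, run $j$ steps of Nesterov's method [17, Section 3] to maximize $\varphi$ over the box. Let $\mu^1,\dots,\mu^j$ be the points where gradients are evaluated.
2. Set $z^k=\sum_{i=1}^j\frac{2i}{j(j+1)}z(\mu^i)$.
3. If $L\|z^k\|\le\epsilon/2$, return $x^k$. Otherwise set $x^{k+1}=x^k+z^k$.

**Theorem 2.** Fix $\rho_l>0$ and $\rho_h\in(0,1/4)$.

(a) On $\mathcal P(L,B,D)$, every step taken by Algorithm 1 satisfies (LACC) and (HACC). The algorithm returns an $\epsilon$-solution within $1+16LD/\epsilon^2$ main iterations, each using $O(1+\sqrt{LB/\rho}/\epsilon)$ products.

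(b) There is $c_\rho>0$, depending only on $\rho$, such that the following holds under the assumptions of Theorem 1. On some instance in $\mathcal P(L,B,D)$, Algorithm 1 takes at least $k_0=\lfloor c_\rho LD/\epsilon^2\rfloor$ steps, and no $x^k$ with $k<k_0$ is $(\epsilon/4)$-stationary.

In the range of Theorem 1, the worst-case number of products is therefore $\Theta(L^{3/2}B^{1/2}D\,\epsilon^{-3})$.

### 2.3 Related Work

Chain constructions for stationarity lower bounds were developed by Carmon, Duchi, Hinder and Sidford [5]. The closest results to ours are the $\Omega(\epsilon^{-3})$ bounds for general nonconvex–concave minimax problems. Pan, Zheng and Li [6] proved such a bound for deterministic algorithms, and Wu, Gu and Yang [7] for zero-respecting ones. Li and Pan [8] proved $\Omega(\epsilon^{-4})$ for general weakly convex functions. Zhang et al. [10] obtained a tight randomized bound for Hessian-Lipschitz functions, using quadratic blocks that are accessible from the start.

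In these works the oracle conceals a specially designed nonlinear function, so their bounds do not pass to the subclass (1). The chain in Section 3.1 has the architecture of [6]: nonconvex couplings joined by paths, with a joint penalty on the differences along the paths. Lengthening a chain by inserting paths goes back to [9]. We realize such a chain with phase retrieval terms and conceal it in a fixed matrix.

Randomized matrix–vector lower bounds are known for eigenvector computation [11] and linear systems [12]. As in [11], we track the overlap of the queries with a planted vector. The planted sparse vector problem is studied in [18], and our penalty rests on Kashin's comparison of the $\ell_1$ and $\ell_2$ norms on random subspaces [14]. We also use the fact that weak Gaussian observations depend on a prior mainly through its variance. This fact underlies the thresholds for message passing and related first-order methods [13]. Our argument applies to unrestricted queries.

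## 3 The Hard Instance

The usual way to conceal a chain is to rotate the variables. Here this fails, because $A^\top e_i$ reveals the $i$th measurement wherever it lies in the chain. We instead represent each chain coordinate by a sparse vector that is almost annihilated by a Gaussian matrix. The Gaussian matrix masks the vector from queries. A penalty then ensures that the mask has almost no effect at stationary points.

### 3.1 A Chain of Phase Retrieval Terms

Let $1\le T\le N^2$ be integers and $K=T(N+2)$. Divide $\{1,\dots,K\}$ into $T$ consecutive *segments* of length $N+2$, and let $J$ be the set of their first indices. Put $r_k=1$ at the two ends of each segment and $r_k=N^{-1/2}$ elsewhere. The $r_k^2$ sum to $3$ over each segment.

For $y\in\mathbb R^K$, with $y_0=1$, define
$$\ell_k(y)=\lambda_k^-y_{k-1}+\lambda_k^+y_k=\begin{cases}(2y_{k-1}+y_k)/6,&k\in J,\\ (y_k/r_k-y_{k-1}/r_{k-1})/\sqrt N,&k\notin J.\end{cases}$$
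All $\lambda_k^\pm$ lie in $[-1,1]$. Write $q(y)=(\ell_k(y))_{k\notin J}$.

Let $\xi$ equal $1$ with probability $2/3$ and $-2$ with probability $1/3$. Let $\theta$ be uniform on $[0,6]$, and let the $\varepsilon_k$ be uniform signs, all independent. Define
$$\psi(z)=\mathbb E\big|(1+\xi z)^2-\theta\big|,\qquad P(q)=\mathbb E\Big|\Big(N+\sum_k\varepsilon_kq_k\Big)^2-N^2\Big|,$$
$$\Phi(y)=\sum_{k\in J}\psi(\ell_k(y))+P(q(y))+\sum_{k=1}^K\big(|y_k^2-r_k^2|+y_k^2\big).\tag{3}$$
The first sum lets each segment push the next one upward. The term $P$ makes each segment move as a unit. The last sum consists of convex *walls* $r_k^2+2(y_k^2-r_k^2)_+$.

### 3.2 Concealing the Chain

From now on, asymptotic notation refers to $K\to\infty$, uniformly in $N$ and $T$. Fix
$$\delta=10^{-12},\quad c_1=10^{-4}\delta,\quad L_0=400/\delta,\quad \Lambda=24L_0/c_1,$$
$$H=\Lambda N,\quad p=K^{20},\quad d=p/\delta,\quad \sigma=K^{-3}.$$
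Draw the following vectors independently, each with i.i.d. entries.

- For each $k$, draw $\zeta_k\in\mathbb R^d$ with entries $\pm K^3$ with probability $K^{-6}/2$ each, and $0$ otherwise. Put $u_k=\zeta_k/\|\zeta_k\|$, using any fixed unit vector if $\zeta_k=0$.
- For each $k$, draw $s_k,s_k',s_k''\in\mathbb R^p$. For $k\in J$, the entries of $s_k$ are copies of $\xi$. All other entries are uniform signs.
- Draw $(\theta_1,\dots,\theta_p)$ with entries uniform on $[0,6]$.

A *block* is a matrix
$$M(\lambda,s,u)=\lambda su^\top+G\big(I-(1-\sigma)uu^\top\big),$$
where each block has its own independent standard Gaussian matrix $G\in\mathbb R^{p\times d}$.

The variable is $x=(X_0,X)$, where $X_0\in\mathbb R$ and $X=(X_1,\dots,X_K)\in(\mathbb R^d)^K$. Set
$$Z_k=M(\lambda_k^-,s_k,u_{k-1})X_{k-1}+M(\lambda_k^+,s_k,u_k)X_k,$$
$$Z_k'=M(1,s_k',u_k)X_k,\qquad Z_k''=M(0,s_k'',u_k)X_k .$$
For $k=1$, replace the first term of $Z_1$ by $X_0s_1/(3H)$.

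Fix a multiset $\mathcal W\subset\{\pm1\}^K$ of size $O(K^2)$, closed under negation, on which any four coordinates are independent and uniform [16]. The second and fourth moments, with Hölder's inequality, give
$$\operatorname{avg}_\omega\langle\omega,z\rangle^2=\|z\|^2,\qquad \operatorname{avg}_\omega|\langle\omega,z\rangle|\ge\|z\|/2.\tag{4}$$
The same holds for fully independent signs. With averages over $j\le p$, $i\le d$ and $\omega\in\mathcal W$, define
$$F_1=\operatorname{avg}_{j,\omega}\bigg[\sum_{k\in J}\Big|\Big(\frac{X_0}H+Z_{kj}\Big)^2-\theta_j\Big|+\Big|\Big(\frac{NX_0}H+\sum_{k\notin J}\omega_kZ_{kj}\Big)^2-N^2\Big|+\sum_k\big|(Z_{kj}')^2-r_k^2\big|\bigg],$$
$$F_2=|X_0^2-H^2|+\operatorname{avg}_{i,\omega}\big|(X_0+z_{i\omega})^2-H^2\big|+\operatorname{avg}_{j,\omega}\big|(X_0+z''_{j\omega})^2-H^2\big|,$$
where $z_{i\omega}=\sqrt d\sum_k\omega_kX_{ki}$ and $z''_{j\omega}=\sum_k\omega_kZ''_{kj}$. The instance is
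$$F=F_1+F_2,\qquad x^0=(H,0).$$

This is a weighted sum $\sum_iw_i|(a_i^\top x)^2-b_i|$ with $m,n=O(K^{22})$. Multiplying $a_i$ by $\sqrt{mw_i}$ and $b_i$ by $mw_i$ puts it in the form (1). The chain is embedded by the affine isometry
$$E(y)=(H,y_1u_1,\dots,y_Ku_K).$$

## 4 Proofs

### 4.1 Proof of Theorem 1

Lemmas 1–4 show that every solution correlates with $u_K$. Lemmas 5 and 6 show that an algorithm needs almost $K$ products to achieve such a correlation.

**Lemma 1 (The chain).** The function $\Phi$ is the sum of a $C^1$ function and a convex function. If $g\in\partial\Phi(y)$ and $\|g\|\le1/200$, then $y_K=1$.

*Proof.* The function $w\mapsto\mathbb E|w-\theta|$ is $C^1$ and $1$-Lipschitz, and it equals $((w-3)^2+9)/6$ on $[0,6]$. The first four moments of $\xi$ are $0,2,-2,6$. Hence $\psi$ is $C^1$, and
$$\psi'(z)=-4z^2(1-z)\quad(|z|\le2/3),\qquad |\psi'(z)|\le3+4|z|\quad(z\in\mathbb R).\tag{5}$$
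By symmetry, $P(q)=\mathbb E\max\{Z^2,2N|Z|\}$ with $Z=\sum\varepsilon_kq_k$. Thus $P$ is convex and even in each coordinate, $P(0)=0$, and $P(q)\ge N\|q\|$ by (4). This proves the first assertion.

Write $\langle g,e\rangle=\langle f,e\rangle+\langle\pi,q(e)\rangle$. Here $\pi\in\partial P(q(y))$, and $f$ collects the contributions of $\psi$ and the walls. Call $v_k=y_k/r_k$ the *level* of $k$, and let $\operatorname{clip}$ be the projection onto $[-1,1]$. We test $g$ in three directions.

*First direction.* Let $h_k=r_k(v_k-\operatorname{clip}v_k)$ and $h_0=0$. Each $q_k(h)$ is zero or has the sign of $q_k(y)$. Since $\pi_kq_k(y)\ge0$, we get $\langle\pi,q(h)\rangle\ge0$. The walls contribute $4\sum|y_kh_k|$.

For $k\in J$, put $a=\max\{1,|y_{k-1}|,|y_k|\}$. By (5), the contribution of $\psi(\ell_k)$ has absolute value at most
$$(3+2a)(a-1)/2\le\tfrac52\big(|y_{k-1}h_{k-1}|+|y_kh_k|\big).$$
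The pairs $\{k-1,k\}$ with $k\in J$ are disjoint. Hence $\langle g,h\rangle\ge\|h\|^2$, and so $\|h\|\le1/200$.

It follows that $|\ell_k(y)|\le0.51$ and $-2\le\psi'(\ell_k(y))\le0$ for $k\in J$. Consequently,
$$f_k\le0\quad\text{whenever }v_k<1.\tag{6}$$
At an end of a segment, we also have $f_k\ge3$ if $v_k>1$, and $f_k\le-3$ if $v_k<-1$.

*Second direction.* Let $\bar v_i$ be the clipped value of the larger end level of segment $i$. On that segment, put $e_k=r_k(v_k-\bar v_i)$. At interior indices $f_ke_k\ge0$, because $r_k\bar v_i$ minimizes the wall. At the ends, the preceding sign conditions give $f_ke_k\ge3|h_k|$.

Let $h_{\rm end}$ be the sum of $|h_k|$ over all ends. Since $q(e)=q(y)$ and $\langle\pi,q(y)\rangle\ge P(q(y))$,
$$\langle g,e\rangle\ge N\|q(y)\|+3h_{\rm end}.$$
The levels in a segment differ by at most $\sqrt{N(N+1)}$ times the norm of its part of $q(y)$. Therefore
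$$\|e\|\le\sqrt3\,(2N\|q(y)\|+h_{\rm end}).$$
As $\|g\|\le1/200$, these inequalities force $q(y)=0$ and $h_{\rm end}=0$. Thus segment $i$ has constant level $\bar v_i\in[-1,1]$.

*Third direction.* Suppose that $i$ is the first segment with $\bar v_i<1$. Let $e_k=r_k$ on this segment and $e_k=0$ elsewhere. Then $q(e)=0$ and $\|e\|=\sqrt3$. By (5) and (6),
$$\langle g,e\rangle\le\tfrac16\psi'\big((2+\bar v_i)/6\big)\le-\tfrac5{324}<-\tfrac{\sqrt3}{200}.$$
This is a contradiction, so every level is $1$. ∎

For a weighted phase retrieval objective $F$, write $Q_F(x)=\sum_iw_i(a_i^\top x)^2$. The triangle and Cauchy–Schwarz inequalities give
$$Q_F(x)\le F(x)+F(0),\qquad |F(x+e)-F(x)|\le2\sqrt{Q_F(x)Q_F(e)}+Q_F(e).\tag{7}$$

**Lemma 2 (A regular instance).** With probability $1-o(1)$, the following hold.

(a) $d/2\le\|\zeta_k\|^2\le2d$ for all $k$.

(b) Each Gaussian matrix $G$ satisfies $\|G\|\le3\sqrt d$ and
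$$\|z\|_1/\sqrt d+\|Gz\|_1/p\ge c_1\|z\|\qquad\text{for all }z\in\mathbb R^d.$$

(c) The instance belongs to $\mathcal P(L_0,4H^2,9T)$. Moreover, $F(x^0)\le9T$ and $F_1(0)\le10N^2$.

(d) $F_1(E(y))+\|y\|^2=\Phi(y)+O(1/K)$ uniformly for $\|y\|\le3H$.

*Proof.* Part (a) is a Chernoff bound for binomial variables of mean $dK^{-6}$. The norm bound in (b) follows from $\Pr(\|G\|>\sqrt p+\sqrt d+a)\le e^{-a^2/2}$.

For the rest of (b), it suffices to consider the set $\mathcal K$ of unit vectors with $\|z\|_1\le c_1\sqrt d$. Splitting the entries of a standard Gaussian vector $g$ at magnitude $c_1^{-1/2}$ gives
$$w(\mathcal K):=\mathbb E\sup_{z\in\mathcal K}|\langle g,z\rangle|\le\sqrt{c_1d}+\sqrt{3c_1d}\le3\sqrt{c_1d}.$$
By [15, Lemma 2.1], the quantity $\sup_{z\in\mathcal K}\big|\|Gz\|_1/p-\sqrt{2/\pi}\big|$ exceeds $4w(\mathcal K)/\sqrt p+a$ with probability at most $2e^{-pa^2/2}$. Here $4w(\mathcal K)/\sqrt p\le0.12$. Take $a=1/4$ and a union bound over the fewer than $4K$ blocks.

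Under (b), every block has $\|M\|^2/p\le16/\delta$. Each $X_k$ enters at most four blocks. Using (4) and $T\le N^2\le H^2$, we obtain
$$Q_F(x)\le8X_0^2+(161/\delta)\|X\|^2\le L_0\|x\|^2/2 .$$
Direct substitution gives $F(x^0)\le6T+3T$, $F_1(0)\le9T+N^2$ and $F_2(0)=3H^2$. This proves (c).

For (d), note that $M(\lambda,s,u)u=\lambda s+\sigma Gu$. Deleting the terms $\sigma Gu$ changes the linear forms in $F_1(E(y))$ by $O(\sigma H)$ in weighted Euclidean norm. By Cauchy–Schwarz, it changes $F_1(E(y))$ by $O(\sigma H^2)=O(1/K)$.

What remains is an average of $p$ i.i.d. functions of $y$ with mean $\Phi(y)-\|y\|^2$. On the ball $\|y\|\le3H$, each is bounded by $O(K^5)$ and is $O(K^4)$-Lipschitz. A $K^{-5}$-net of the ball has $e^{O(K\log K)}$ points. At each of them, Hoeffding's inequality bounds the probability of a deviation above $1/K$ by $e^{-\Omega(K^8)}$. A union bound proves (d). ∎

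Let $\mathcal E$ denote the event in Lemma 2.

**Lemma 3 (The penalty).** On $\mathcal E$, for large $K$, the following hold.

(a) $F(E(y))\le\Phi(y)+o(1)$ for $\|y\|\le3H$.

(b) Suppose that $F(x)\le9N^2$ and $X_0\ge0$, and put $y_k=\langle u_k,X_k\rangle$. Then $\|X\|\le2H$ and
$$F(x)\ge\Phi(y)+2L_0\|x-E(y)\|^2-o(1).$$

*Proof.* By pairing $\omega$ with $-\omega$, we may replace each term $|(X_0+z)^2-H^2|$ of $F_2$ with
$$\max\{|X_0^2+z^2-H^2|,\ 2|X_0z|\}.\tag{8}$$
Let $S\subset\{1,\dots,d\}$ be the union of the supports of the $u_k$. Lemma 2(a) gives $|S|/d\le2K^{-5}$. Since $\operatorname{avg}z_{i\omega}^2=\|X\|^2$, Cauchy–Schwarz gives
$$H\operatorname{avg}\big(|z_{i\omega}|\mathbf 1_{i\in S}\big)=O(K^{-1/2})\qquad\text{if }\|X\|\le3H.\tag{9}$$

(a) At $x=E(y)$, we have $z_{i\omega}=0$ for $i\notin S$ and $\operatorname{avg}(z''_{j\omega})^2=O(\sigma^2H^2)$. Bounding (8) by $z^2+2H|z|$ gives $F_2(E(y))\le\|y\|^2+o(1)$. Now apply Lemma 2(d).

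(b) The middle term of $F_2$ is at least $\|X\|^2-H^2$, so $\|X\|\le2H$. The first term gives $|X_0^2-H^2|\le9N^2$, so $X_0\ge H/2$.

In the middle term, for $i\in S$, bound (8) below by $z^2-9N^2$. These indices contribute at least
$$\sum_k\sum_{i\in S}X_{ki}^2-o(1)\ge\|y\|^2-o(1).$$
In all other terms, bound (8) below by $H|z|$. With (9), this yields
$$F_2(x)\ge\|y\|^2+H\big(|X_0-H|+\operatorname{avg}|z_{i\omega}|+\operatorname{avg}|z''_{j\omega}|\big)-o(1).$$

Put $X_k^\perp=X_k-y_ku_k$. We have $Z_k''=GX_k^\perp+\sigma y_kGu_k$ and $\|u_k\|_1/\sqrt d=O(K^{-3})$. By (4), Minkowski's inequality and Lemma 2(b),
$$\operatorname{avg}|z_{i\omega}|+\operatorname{avg}|z''_{j\omega}|\ge\frac12\bigg[\sum_k\Big(\frac{\|X_k\|_1}{\sqrt d}+\frac{\|Z_k''\|_1}p\Big)^2\bigg]^{1/2}\ge\frac{c_1}2\|X^\perp\|-O(K^{-3}H).$$
Let $R=\|x-E(y)\|$. Since $c_1H/2=12L_0N$, we conclude that
$$F_2(x)\ge\|y\|^2+12L_0NR-o(1).$$
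In particular, $R\le N$. By (7), $Q_{F_1}(x)\le19N^2$, and hence $F_1(x)\ge F_1(E(y))-10L_0NR$. Add the two bounds, and use Lemma 2(d) and $NR\ge R^2$. ∎

**Lemma 4 (Solutions reach the end of the chain).** Let $t=1/L_0$ and $\epsilon_0=1/2200$. On $\mathcal E$, for large $K$, every $\epsilon_0$-solution $\hat x$ satisfies
$$\|\hat X_K\|\le2H,\qquad|\langle u_K,\hat X_K\rangle|\ge1/2 .$$

*Proof.* The first bound follows from Lemma 3(b), applied to $\hat x$ or $-\hat x$.

Let $x^+=S_t(\hat x)$, so that $\|x^+-\hat x\|\le\epsilon_0/L_0$. By (2), $F(x^+)\le F(\hat x)\le9N^2$, and for every $x$,
$$F(x^+)\le F(x)+L_0\|x-\hat x\|^2\le F(x)+2L_0\|x-x^+\|^2+2\epsilon_0^2/L_0 .$$
By symmetry, assume $X_0^+\ge0$. Put $y_k^+=\langle u_k,X_k^+\rangle$, and take $x=E(y)$ with $\|y-y^+\|\le1$. Then
$$\|x-x^+\|^2=\|y-y^+\|^2+\|E(y^+)-x^+\|^2.$$
Both parts of Lemma 3 now give
$$\Phi(y^+)\le\Phi(y)+2L_0\|y-y^+\|^2+3\epsilon_0^2/L_0 .$$

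Let $\bar y$ minimize $\Phi(y)+3L_0\|y-y^+\|^2$ over this unit ball. Comparing with $y^+$ gives $\|\bar y-y^+\|\le\sqrt3\epsilon_0/L_0$. Thus $\bar y$ is an interior point, and $\partial\Phi(\bar y)$ contains a vector of norm at most $6\sqrt3\epsilon_0<1/200$. By Lemma 1, $\bar y_K=1$. Hence $\langle u_K,\hat X_K\rangle\ge1-3\epsilon_0/L_0\ge1/2$. ∎

We turn to what an algorithm can learn. It is essential that the constant $30$ in the next lemma does not depend on the magnitude of the entries.

**Lemma 5 (Weak observations).** Let $v\in\mathbb R^{n_v}$ have i.i.d. entries with mean zero, variance at most $2$ and magnitude at most $R$. Let $\alpha_j$ be fixed numbers with $\sum_j\alpha_j^2\le\eta^2$, where $0<\eta\le1/(2R)$. Let the $g_j$ be standard Gaussian vectors, independent of each other and of $v$.

Suppose that $V$ has at most $K$ orthonormal columns and is a function of the observations $g_j+\alpha_jv$ and of independent randomness. Then, for $a>0$,
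$$\Pr\big(\|V^\top v\|>30\eta\sqrt{n_v}+a\big)\le2Ke^{-a^2/(2KR^2)}+2n_ve^{-1/(8\eta^2R^2)}+e^{-n_v/2}.$$

*Proof.* By adding an unused observation, assume $\sum\alpha_j^2=\eta^2$. Put
$$h=\sum_j\alpha_j(g_j+\alpha_jv)=\eta g+\eta^2v,$$
where $g$ is standard Gaussian. Given the observations, the entries of $v$ are independent. The law of $v_i$ is its prior reweighted by $e^{\chi_i(z)}$, where $\chi_i(z)=h_iz-\eta^2z^2/2$. Let $\mu$ be the conditional mean of $v$.

The last two terms of the claimed bound cover the failure of $\|g\|_\infty\le1/(2\eta R)$ or $\|g\|\le2\sqrt{n_v}$. When both inequalities hold,
$$|\chi_i(z)|\le\eta(|g_i|+3/4)|z|\le1\qquad(|z|\le R).$$
The prior has mean zero, $|e^\chi-1|\le2|\chi|$, and the normalizing factor is at least $1/e$. Therefore $|\mu_i|\le e\eta(4|g_i|+3)$, and $\|\mu\|\le30\eta\sqrt{n_v}$.

Finally, condition on the observations and the independent randomness. For each column $w$ of $V$, Hoeffding's inequality gives
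$$\Pr\big(|\langle w,v-\mu\rangle|>a/\sqrt K\big)\le2e^{-a^2/(2KR^2)}.$$
A union bound completes the proof. ∎

Form a graph with *column vertices* $\zeta_k$ and *row vertices* $s_k,s_k',s_k''$. Each block is an edge joining its two vectors. The graph is the path
$$s_1,\ \zeta_1,\ s_2,\ \zeta_2,\ \dots,\ s_K,\ \zeta_K,$$
with two leaves attached to each $\zeta_k$.

A *block algorithm* knows $s_1$ and the $\theta_j$. In each odd step, it chooses at every column vertex a unit vector orthogonal to its earlier choices there. It receives the products of that vector with all adjacent blocks. In each even step, it does the same at the row vertices, using the transposed blocks. By Gram–Schmidt, two steps suffice to simulate one product with $A$ or $A^\top$.

Let $V_v(\tau)$ have as columns the vectors chosen at vertex $v$ in steps $1,\dots,\tau$. Put $\Theta=K^5$. Set $\Theta_v=\Theta$ at column vertices and $\Theta_v=10^{-3}\Theta$ at row vertices. Call $v$ *exposed at time $\tau$* if
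$$\|V_v(\tau)^\top v\|>\Theta_v.$$
The vertex $s_1$ is declared exposed at all times, including time $0$.

**Lemma 6 (Exposure spreads along edges).** Fix a block algorithm, a vertex $v\ne s_1$ and $1\le\tau\le2K$. The following event has probability $O(K^{-8})$: the bounds in Lemma 2(a) hold, neither $v$ nor any neighbor is exposed at time $\tau-1$, and $v$ is exposed at time $\tau$.

*Proof.* Condition on the algorithm's randomness, the $\theta_j$, all vertex vectors other than $v$, and all blocks not adjacent to $v$. This does not change the law of $v$. Halt immediately if the bounds in Lemma 2(a) fail. During steps $1,\dots,\tau-1$, also halt before answering if the chosen vectors expose $v$ or a neighbor. We must bound the probability that the process does not halt and $v$ is exposed at time $\tau$.

We will show that the answers depend on $v$ only through weak observations and a short list of scalars. We then round the scalars and take a union bound over the lists.

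*Step 1: the law of an answer.* Consider an adjacent block $M=M(\lambda,s,u)$, with $u=\zeta/\|\zeta\|$. Let $V$ and $W$ contain the earlier queries at its column and row vertices. Let $\Pi_V$ and $\Pi_W$ project onto the orthogonal complements of their ranges.

For a new query $x$ or $w$, only $\Pi_WMx$ or $\Pi_VM^\top w$ is new. The rest of the answer is determined by earlier answers. Let $Y$ have as columns the new parts of the earlier answers $Mx$, so that $\Pi_WMV=\Pi_WY$. Put
$$c=V^\top u,\qquad\beta=1-\sigma^2,\qquad\kappa=(1-\beta\|c\|^2)^{-1}.$$

Given the vertex vectors, the rows of $M-\lambda su^\top$ are independent $\mathcal N(0,I-\beta uu^\top)$. Each query is determined by the past. Conditioning on the past therefore amounts to fixing $MV$ and $W^\top M$, and different blocks remain independent. Gaussian regression, with $(I-\beta cc^\top)^{-1}c=\kappa c$, shows that $\Pi_WM\Pi_V$ has conditional mean and covariance
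$$\kappa\,\Pi_W(\lambda s-\beta Yc)(\Pi_Vu)^\top,\qquad\Pi_W\otimes(\Pi_V-\beta\kappa\,\Pi_Vuu^\top\Pi_V).$$

Hence the answers can be generated from fresh standard Gaussian vectors $g$ and scalars $g_0$. For a query $x$, with $a=\langle x,u\rangle$, the new part is
$$\Pi_W\big(\nu(g+\alpha s)-Y\gamma\big),\qquad\nu=\sqrt{1-\beta\kappa a^2},\quad\alpha=\lambda\kappa a/\nu,\quad\gamma=\beta\kappa a\,c.\tag{10}$$
For a query $w$, put $\hat u=\Pi_V\zeta/\|\Pi_V\zeta\|$. The variance along $\hat u$ is $1-\beta\kappa(1-\|c\|^2)=\kappa\sigma^2$, so the new part is
$$\Pi_V(g+\alpha\zeta),\qquad\alpha=\frac{\kappa\langle w,\lambda s-\beta Yc\rangle}{\|\zeta\|}+\frac{\sigma\sqrt\kappa\,g_0-\langle\hat u,g\rangle}{\|\Pi_V\zeta\|}.\tag{11}$$

For the queries answered before halting, the overlaps with $u$ have squared sum at most $2\Theta^2/d=o(1)$. Thus $1\le\kappa\le2$, $1/2\le\nu\le1$ and $\|\Pi_V\zeta\|^2\ge d/4$.

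*Step 2: rounding.* Define a second process by rounding $\nu$, $\alpha$ and the entries of $\gamma$ to multiples of $h=K^{-30}$. Round toward zero in (10) and downward in (11). We compare the laws of one answer in the two processes, given the same $v$ and the same past answers.

In (10), the two Gaussian laws have total variation distance $O(h(\sqrt p+\sqrt K\|Y\|))$. In the original process, $\|Y\|$ is at most the Frobenius norm of $M$, whose expectation is $O(K^{20})$. The expected distance is therefore $O(K^{-9})$.

In (11), the component orthogonal to $\hat u$ is unchanged and is independent of the component along $\hat u$. The latter is a Gaussian variable $U$ of variance $\kappa\sigma^2$, independent of $g_1=\langle\hat u,g\rangle$. Rounding replaces it by
$$g_1+h'\lfloor(U-g_1)/h'\rfloor,\qquad h'=h\|\Pi_V\zeta\|=O(K^{-20}).$$
With $\phi$ the standard normal density, the density of this variable at $z$ is
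$$\Big(h'\sum_{j\in\mathbb Z}\phi(z+jh')\Big)\cdot\frac{\Pr(z\le U<z+h')}{h'}.$$
The first factor is $1+O(h')$. The second is the density of $U$ minus an independent uniform variable on $[0,h']$. Hence the distance is $O(h'/\sigma)=O(K^{-17})$.

There are at most $8K$ answers from adjacent blocks. The joint laws of $v$ and the transcript thus differ by $O(K^{-8})$ in total variation. It remains to analyze the rounded process.

*Step 3: the coefficients are small.* Except with probability $e^{-\Omega(K^2)}$, the following hold for every adjacent block.

- The matrix of Gaussian vectors used in (10) has norm at most $2\sqrt p$.
- All entries of $W^\top g$ in (10), and all scalars $g_0$ and $\langle\hat u,g\rangle$ in (11), have magnitude at most $K$.

For the second assertion, note that each of these $O(K^2)$ scalars is standard normal given the past. Assume that both assertions hold and that the process has not halted.

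For one block, the vector of coefficients $\alpha$ in (10) has norm at most $6\Theta/\sqrt d$. The vectors $\gamma$ have total squared norm $o(1)$. Thus (10) gives
$$\|Y\|\le2\sqrt p+K^2+o(\sqrt p)+o(1)\|Y\|,$$
and so $\|Y\|\le3\sqrt p$.

Each query $w$ is orthogonal to all later columns of $Y$. The numbers $\langle w,Yc\rangle$ in (11) are therefore exactly the entries of $W^\top Yc$, with $W$, $Y$ and $c$ taken after step $\tau-1$. This vector has norm at most $\sqrt{18\delta}\,\Theta$. Also, $\|W^\top s\|\le10^{-3}\Theta$, since $s$ is unexposed. Hence the vector of coefficients $\alpha$ in (11) has norm at most
$$\frac{2\sqrt2\,(10^{-3}+\sqrt{18\delta})\,\Theta+O(K^{3/2})}{\sqrt d}\le\frac{3\cdot10^{-3}\,\Theta}{\sqrt d}.$$

A row vertex has at most two blocks, and a column vertex has at most four. In either case, the coefficients $\alpha$ that multiply $v$ have joint norm at most
$$\eta:=\frac{\Theta_v}{100\sqrt{n_v}},\tag{12}$$
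where $n_v\in\{p,d\}$ is the dimension of $v$.

*Step 4: the union bound.* The list of all rounded scalars has $O(K^2)$ entries in $[-1,1]$. It therefore belongs to a fixed set of $e^{O(K^2\log K)}$ lists that obey (12).

For each list in this set, run the algorithm with answers of the forms (10) and (11), using the listed scalars and the same Gaussian vectors. Do not halt this run. In it, $v$ enters only through observations $g+\alpha v$ with fixed coefficients. Apply Lemma 5 with $R=K^3$ and $a=\Theta_v/2$. Since $\eta R\le K^{-2}$ and $30\eta\sqrt{n_v}<\Theta_v/2$, the run exposes $v$ at time $\tau$ with probability $e^{-\Omega(K^3)}$.

The rounded process coincides with the run indexed by its own list. A union bound over the lists therefore gives probability $e^{-\Omega(K^3)}$. Adding the errors from Steps 2 and 3 proves the lemma. ∎

*Proof of Theorem 1.* Consider an algorithm that uses at most $K-2$ products on the instance of Section 3. Simulate it by a block algorithm. Use step $2K-3$ to place the last component $\hat X_K$ of its output in the range of $V_{\zeta_K}(2K-3)$.

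Apply Lemma 6 to all $O(K^2)$ pairs $(v,\tau)$. With probability $1-o(1)$, the event $\mathcal E$ holds and none of the events in Lemma 6 occurs. By induction, every vertex exposed at time $\tau\le 2K$ is then within distance $\tau$ of $s_1$. The vertex $\zeta_K$ is at distance $2K-1$, so
$$|\langle u_K,\hat X_K\rangle|\le\Theta\sqrt{2/d}\,\|\hat X_K\|\le K^{-5}\|\hat X_K\|.$$
Since $H=O(K)$, Lemma 4 shows that the output is not an $\epsilon_0$-solution. Conditioning on $\mathcal E$ gives a distribution on $\mathcal P(L_0,4H^2,9T)$ with success probability at most $1/10$, once $K$ exceeds an absolute constant.

It remains to rescale. Put
$$a=\frac{L_0\epsilon}{L\epsilon_0},\qquad\varpi=\frac{La^2}{L_0},\qquad N=\Big\lfloor\frac{\sqrt{B/\varpi}}{2\Lambda}\Big\rfloor,\qquad T=\Big\lfloor\frac D{16\Lambda^2\varpi}\Big\rfloor .$$
If $c_0$ is small, then $N$ and $T$ are large, and $D\le B$ gives $T\le N^2$. The objective $\varpi F(x/a)$, with initial point $ax^0$, defines an instance in $\mathcal P(L,B,D)$. Its $\epsilon$-solutions are exactly $a$ times the $\epsilon_0$-solutions of $F$. Finally, $K-2$ lies between two absolute positive multiples of $D\sqrt B/\varpi^{3/2}$, and hence of $\mathsf Q$. Decreasing $c_0$ if necessary completes the proof. ∎

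### 4.2 Proof of Theorem 2

We use the Euclidean case of [17, Theorem 2]. Let $\varphi$ be concave with $L_\varphi$-Lipschitz gradient on a closed convex set containing $0$. After $j$ gradient evaluations, Nesterov's method started at $0$ produces a feasible $\hat\mu$ such that
$$\varphi(\hat\mu)\ge\max_\mu\bigg\{\sum_{i=1}^j\frac{2i}{j(j+1)}\big[\varphi(\mu^i)+\langle\nabla\varphi(\mu^i),\mu-\mu^i\rangle\big]-\frac{2L_\varphi\|\mu\|^2}{j(j+1)}\bigg\},$$
where the maximum is over the feasible set.

(a) Suppose inductively that $F(x^k)\le F(x^0)$. We may take $L_\varphi=2/m$, and each gradient costs two products. By (7), feasible points satisfy $\|\mu\|^2\le\|Ax^k\|^2\le2mB$. The expression in square brackets equals $\mathcal L(z(\mu^i),\mu)$. Convexity in $z$ and weak duality give
$$F_t(x^k+z^k;x^k)-\min_xF_t(x;x^k)\le\frac{8B}{j^2}\le\frac{\rho\epsilon^2}{8L}.\tag{13}$$
By strong convexity, $\|Lz^k+\mathcal G_t(x^k)\|\le\epsilon/8$. A returned point is therefore an $\epsilon$-solution.

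If the algorithm takes a step, then $L\|z^k\|>\epsilon/2$, and (13) implies (HACC). In this case $\|\mathcal G_t(x^k)\|>3\epsilon/8$, so strong convexity also gives
$$F(x^k)-F_t(x^{k+1};x^k)\ge\frac{9\epsilon^2}{128L}-\frac{\epsilon^2}{128L}=\frac{\epsilon^2}{16L}.$$
Together with (13) and $2\rho\le\rho_l$, this implies (LACC). By (2), each step decreases $F$ by at least $\epsilon^2/(16L)$. This closes the induction and bounds the number of steps.

(b) In the range of Theorem 1, a main iteration uses $O(\sqrt{LB/\rho}/\epsilon)$ products. If $c_\rho$ is small, the first $k_0$ iterations use at most $c_0\mathsf Q$ products. By Theorem 1, there is an instance on which the algorithm does not return during these iterations. On that instance, $\|\mathcal G_t(x^k)\|>3\epsilon/8$ for all $k<k_0$. ∎

## 5 Conclusion

For general data and unrestricted dimension, descending to an $\epsilon$-stationary point of RPR takes $\Theta(L^{3/2}B^{1/2}D\,\epsilon^{-3})$ matrix–vector products in the worst case, when $D\le B$ and $\epsilon\le c_0\sqrt{LD}$. IPL attains this cost under either stopping criterion. A faster guarantee must use further assumptions, depend on the dimension, or access $A$ in another way.

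The hard instances do not follow a Gaussian measurement model, and we do not claim that they are sharp. They are therefore consistent with the local results of [1, 4]. We leave open whether the same lower bound holds for well-conditioned sharp instances with a poor initial point.
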